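# The Price of Online Binary Distribution Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine how far the divergence bound of arithmetic distribution matching (ADM) can be lowered by online matchers. These are matchers that, like ADM, have bounded expected delay and a decoder that uses the input length only to stop. Let the input be uniform and the target be $(p,1-p)$, with $p<1/2$ and $\ln p/\ln(1-p)$ irrational. We prove a closed-form asymptotic lower bound on the unnormalized informational divergence and approach it at all multiples of a sufficiently large word length. For $p=0.3$ the value is 0.4256 bits, whereas ADM guarantees 2.2515 bits and optimal block codes tend to 0.0978 bits. If all large input lengths count, the optimum is $\ln\ln(1/p)+O(1)$ nats, while ADM needs at least $\frac12\ln(1/p)-\frac52$. For compression of a binary memoryless source with $\log_2(P(0)/P(1))$ irrational, the infimum of the asymptotic online redundancy is exactly half a bit.

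## I. Introduction

*Online distribution matching* invertibly maps the symbols of a discrete memoryless source (DMS), as they arrive, to a sequence that resembles the output of a target DMS. Baur and Böcherer [1] do this by arithmetic coding. For the target $(p,1-p)$, each codeword of their matcher is at most $1/(p(1-p))$ times as likely as under the target. The logarithm of this number bounds the divergence at every input length. In data compression the bound is two bits, against one bit for Huffman codes, and [1] attributes the difference to online operation. No lower bound for online codes is given there.

Sharp constants are known for codes designed for a single input length. With uniform input, the optimal matcher is a Tunstall tree [2], or equivalently a Varn code, and the asymptotics of these trees are well understood [3], [4]. Szpankowski [5] showed that, in the irrational case, the redundancies of Huffman and Shannon block codes tend to $3/2-\log_2 e$ and $1/2$ bits. For sequential codes, Savari and Gallager [6] analyzed arithmetic coding with unequal letter costs. Shayevitz et al. [7] studied codes built from unions of intervals and bounded their per-symbol redundancy under a hard delay limit. Under an expected delay limit that redundancy is zero, and what remains is the constant term studied here. We know of no earlier determination of this term for online codes.

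Our contributions are a converse for online matchers and constructions that meet it. Section II defines the model, and Section III describes the constructions. Section IV proves three results under the irrationality conditions of the abstract:

- For uniform input, we find the best asymptotic replacements for the ratio and divergence bounds of [1]. They are approached when the input consists of sufficiently long words.
- When every large input length counts, we find the optimal divergence for uniform input to within $2+\ln2$ nats.
- For compression, the asymptotic price of online operation over Huffman coding is $\log_2e-1\approx0.4427$ bits.

Section V evaluates the formulas. We assume exact real arithmetic and make no claims about complexity.

## II. Online Distribution Matching

The source $P$ is a binary DMS whose letter probabilities satisfy $0<P_{\min}\le P_{\max}<1$. Its first $n$ symbols form $S^n$. The target has $Q(0)=p\le1/2$ and $Q(1)=q=1-p$, with $p>0$. Both distributions extend to strings as products. Divergences are in nats unless stated otherwise. We write
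$$a=\ln\frac1q,\qquad b=\ln\frac1p,\qquad H=qa+pb .$$
The target is *non-lattice* if $b/a$ is irrational. This includes every rational $p<1/2$, because $p$ and $q$ then have the same reduced denominator.

### A. Interval representation

As in [1], a string $c$ has a *code interval* $[c]\subseteq[0,1)$ of length $Q(c)$, with lower part $[c0]$ and upper part $[c1]$. The source interval $I_{\rm src}(s)$ is defined in the same way from $P$. All intervals are half-open, and $|A|$ is the measure of $A$. We write $s\preceq t$ if $s$ is a prefix of $t$. Two strings are *incomparable* if neither is a prefix of the other.

### B. Sequential and online matchers

A map $f:\{0,1\}^*\to\{0,1\}^*$ is a *sequential matcher* if incomparable inputs have incomparable codewords.

This condition is forced whenever the decoder, like Algorithm 2 of [1], reads from left to right, never retracts a symbol, and uses $n$ only to stop. Indeed, suppose $f(s)\preceq f(t)$. Run on $f(t)$ without its stopping rule, the decoder writes a string that begins with both $s$ and $t$. The same condition underlies monotone complexity [8]. Our lower bounds do not apply to decoders that use $n$ to select a codebook.

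After reading $s$, the encoder can release the longest common prefix $e(s)$ of all $f(t)$ with $t\succeq s$. A string $w$ *determines* $s$ if every input $t$ that is at least as long as $s$ and has $f(t)\succeq w$ begins with $s$. The delay $T_n$ is the least $d$ for which $e(S^{n+d})$ determines $S^n$. A sequential matcher is *online* if $\sup_n\mathbb E[T_n]<\infty$.

We measure performance by the informational divergence and the largest probability ratio,
$$D_n=\mathbb E\left[\ln\frac{P(S^n)}{Q(f(S^n))}\right],\qquad K_n=\max_{s\in\{0,1\}^n}\frac{P(s)}{Q(f(s))}.$$
The bounds of [1] are $K_n\le1/(pq)$ and $D_n\le a+b$.

### C. Leaves and optimal block codes

For $0<\rho<1$, a *$\rho$-leaf* is a maximal code interval of length at most $\rho$. The $\rho$-leaves partition $[0,1)$, and their lengths lie in $(p\rho,\rho]$. We write the length of the leaf containing the point $y$ as $\rho e^{-V_\rho(y)}$.

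Let $V$ have density $1/H$ on $[0,a]$ and $p/H$ on $(a,b]$, and put
$$G(x)=\mathbb E[e^V;\,V\le\ln x]=\begin{cases}(x-1)/H,&1\le x\le1/q,\\ px/H,&1/q\le x\le1/p.\end{cases}$$
The following lemma is a uniform version of a standard renewal estimate, cf. [4].

**Lemma 1.** *Let the target be non-lattice and fix $B$. As $\rho/|A|\to0$, the following hold uniformly over all unions $A$ of at most $B$ intervals.*

1. *For $Y$ uniform on $A$, $V_\rho(Y)$ converges in distribution to $V$.*
2. *The number of $\rho$-leaves inside $A$ of length at least $\rho/x$ is $(|A|/\rho)(G(x)+o(1))$, uniformly in $x\in[1,1/p]$.*

*Proof:* See Appendix A. ∎

For uniform input and a non-lattice target, the optimal block code of [2] differs from a set of $\rho$-leaves in $o(2^n)$ words, where $2^n\rho\to G(1/p)=1/H$. Its divergence therefore tends to
$$R_0=\ln H+H\int_1^{1/p}\ln x\,dG(x)=\ln\frac H{pq}-1 .$$
We use $R_0$ only for comparison.

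### D. Preview: The two constants

The optimal block code uses many code intervals longer than $2^{-n}$. We will see that a sequential matcher cannot keep profiting from such intervals. The best remaining choice is to take the $2^n$ largest $2^{-n}$-leaves. This suggests defining $\kappa$ and $R$ by
$$G(\kappa)=1,\qquad R=\int_1^\kappa\ln x\,dG(x).$$
Since $H<1$, we have $\kappa<1/p$. Integration gives
$$(\kappa,R)=\begin{cases}\left(\dfrac Hp,\ \ln\dfrac Hp-1+\dfrac aH\right),&qH\ge p,\\[3mm] \left(1+H,\ \Big(1+\dfrac1H\Big)\ln(1+H)-1\right),&qH<p.\end{cases}\tag{1}$$

## III. Matching with Several Intervals

### A. Basic operations

*1) Select a codeword:* An *allocation* is a family of finite unions of intervals $A(s)\subseteq[0,1)$ such that $|A(s)|=P(s)$ and $A(s)$ is the disjoint union of $A(s0)$ and $A(s1)$, cf. [7]. We let $[f(s)]$ be a largest code interval inside $A(s)$. This matcher is sequential.

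The *loss* $\Lambda(A)$ is the logarithm of the ratio of $|A|$ to the length of a largest code interval inside $A$. Thus $D_n=\mathbb E[\Lambda(A(S^n))]$. An interval of length $\lambda$ contains the $\lambda/2$-leaf of its midpoint. Hence a set with at most $B$ components satisfies
$$0\le\Lambda(A)\le\ln(2B/p).\tag{2}$$

*2) Take a plain step:* A *plain step* cuts $A(s)$ at one point into a lower part $A(s0)$ and an upper part $A(s1)$. Neither part has more components than $A(s)$. The source intervals of ADM arise from plain steps alone.

Suppose we take $m$ plain steps from a set with at most $B$ components. Each gap is straddled by at most one of the resulting sets, so
$$\Pr[\text{the resulting set is not an interval}]\le BP_{\max}^m.\tag{3}$$

**Lemma 2.** *Suppose there is a $d$ such that, given any value of $S^n$, one of $A(S^{n+1}),\dots,A(S^{n+d})$ is an interval with probability at least $1/2$. Then every $f$ with $[f(s)]\subseteq A(s)$ for all $s$ is online. In particular, ADM is online.*

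*Proof:* See Appendix B. ∎

### B. Word matcher

Let the source be uniform and the target non-lattice. Put $B=\lceil1/p\rceil+3$ and fix $m$ with $B2^{-m}\le1/2$. The input is processed in words of $k=m+N$ bits, with $N$ large. We maintain that sets at word boundaries have at most $B$ components.

The first $m$ bits of a word are handled by plain steps. Let $A$ be the resulting set, and put $M=2^N$ and $r=|A|/M$. We divide $A$ among the $M$ possible continuations as follows.

1. By Lemma 1, $A$ contains $M(1/H+o(1))$ whole $r$-leaves. Give one of the $M$ largest to each continuation.
2. What remains is $M(1/H-1+o(1))$ whole leaves and at most $2B$ fragments of leaves. Line them up with at least $\lceil1/p\rceil$ whole leaves between any two fragments. This is possible for large $N$.
3. Cut this line into consecutive portions that bring the measure of each continuation to $r$.

A portion is shorter than $r$, and a leaf is longer than $pr$. A portion therefore meets at most $\lceil1/p\rceil+1$ of the whole leaves and at most one fragment. So each new set again has at most $B$ components. The sets for incomplete words are the unions of the sets of their completions. By (3) and Lemma 2, with $d=2k$, the matcher is online.

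### C. Two routines

A *routine of depth $N$* on an interval $I$ is a nested partition of $I$ into finite unions of intervals $A(t)$ of measure $|I|P(t)$, for strings $t$ of length at most $N$. Its *loss at depth $i$* is $\sum_{t\in\{0,1\}^i}P(t)\Lambda(A(t))$.

*1) Rotation routine:* Cut $I$ into $J$ equal intervals $I_1,\dots,I_J$. Draw independent uniform $\theta_1,\dots,\theta_J\in[0,1)$. Map the arc $I_{\rm src}(t)+\theta_j \bmod 1$ into $I_j$ by the increasing affine map from $[0,1)$ onto $I_j$. Let $A(t)$ be the union of these $J$ arcs. It has at most $2J$ components. In effect, we run $J$ arithmetic matchers and keep the best codeword.

*2) Binary expansion routine:* This routine is for $p=1/2$. It uses the idea of Knuth and Yao [9] of representing a probability by its binary digits.

Fix $0<\eta<1/2$ and $i_0\le N$ with $P_{\max}^{i_0}\le\eta$. Put $\lambda=|I|$, and let $\delta$ be the largest power of two not exceeding $\eta\lambda P_{\min}^N$. For $t$ of length $N$, round $(1-\eta)\lambda P(t)$ down to a multiple $\nu(t)$ of $\delta$. For shorter $t$, put $\nu(t)=\nu(t0)+\nu(t1)$. Then
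$$(1-2\eta)\lambda P(t)\le\nu(t)\le(1-\eta)\lambda P(t),\tag{4}$$
and $\nu(t)$ has $O(N)$ nonzero binary digits, uniformly in $I$.

A *core* for $t$ consists of disjoint code intervals, one for each term in the binary expansion of $\nu(t)$. At depth $i_0$ the largest term $g$ is at most $\eta\lambda$. Starting at the first multiple of $g$ in $I$, lay out all terms of depth $i_0$ consecutively in nonincreasing order. Each becomes a code interval, and they fit because $g+(1-\eta)\lambda\le\lambda$.

A core for $t$ splits into cores for $t0$ and $t1$. To see this, take the terms of $\nu(t0)$ and $\nu(t1)$ and repeatedly merge two equal terms. The process ends with the binary expansion of $\nu(t)$, and each merge is undone by halving a code interval.

The part of $I$ outside the cores consists of at most two intervals. Cut it from left to right into portions of measure $\lambda P(t)-\nu(t)$, for $t\in\{0,1\}^N$ in lexicographic order. At depth $N$, the set $A(t)$ is the core together with its portion. The sets at smaller depths are unions of these. Every set has at most $cN$ components, where $c$ depends only on $P$, $\eta$ and $i_0$. From depth $i_0$ on, $A(t)$ contains a core for $t$.

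### D. Joining routines

We alternate routines with plain steps, and let the first input bits shift the schedule. Any fixed input length is then unlikely to fall outside the useful part of a routine.

**Lemma 3.** *Let $C\ge0$, $c\ge1$ and $i_0$ be constants. Suppose that for every $N\ge i_0$ and every interval $I$ there is a possibly random routine of depth $N$ on $I$ whose sets have at most $cN$ components and whose expected loss is at most $C$ at each depth $i_0,\dots,N$. Then, for every $\varepsilon>0$, some deterministic online matcher has $D_n\le C+\varepsilon$ for all large $n$.*

*Proof:* See Appendix C. ∎

## IV. Analysis

### A. Space occupied by a sequential matcher

Let $f$ be any sequential matcher, and define
$$U(s)=\bigcup_{t\succeq s}[f(t)],\qquad W_n=\frac{|U(S^n)|}{P(S^n)}.$$
The sets $U(s0)$ and $U(s1)$ are disjoint subsets of $U(s)$. Hence $W_n$ is a positive supermartingale with $\mathbb E[W_n]\le1$. It converges almost surely to a finite limit $W$. For fixed $\varepsilon>0$ and $m$, and for $n\ge m$, put
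$$Z_n=\frac{Q(f(S^n))}{(1+\varepsilon)W_mP(S^n)},\qquad\delta_m=\limsup_{n\to\infty}\Pr[Z_n>1].$$

**Lemma 4.** *We have $D_n\ge-\mathbb E[\ln Z_n]-\varepsilon$, and $\delta_m\to0$ as $m\to\infty$. Moreover, for every $x\ge1$,*
$$\limsup_{n\to\infty}\mathbb E[\ln(xZ_n);\,Z_n>1]\le\sqrt{x\delta_m}.\tag{5}$$

*Proof:* We have $D_n=-\mathbb E[\ln Z_n]-\ln(1+\varepsilon)-\mathbb E[\ln W_m]$. Jensen's inequality gives $\mathbb E[\ln W_m]\le0$, which proves the first claim.

Since $[f(s)]\subseteq U(s)$, we have $Z_n\le W_n/((1+\varepsilon)W_m)$. Therefore $\mathbb E[Z_n]\le1$ and $\delta_m\le\Pr[W\ge(1+\varepsilon)W_m]$. This last event is impossible when $W=0$. When $W>0$, it almost surely fails for all large $m$. Thus $\delta_m\to0$.

Finally, (5) follows from $\ln y\le\sqrt y$ and the Cauchy–Schwarz inequality. ∎

### B. Informational divergence

**Proposition 1.** *Let the source be uniform and the target non-lattice, and let $\kappa$ and $R$ be given by (1).*

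1. *Every sequential matcher satisfies $\liminf_nD_n\ge R$ and $\liminf_nK_n\ge\kappa$.*
2. *For every $\varepsilon>0$ and all sufficiently large $k$, there is an online matcher with $D_n\le R+\varepsilon$ and $K_n\le\kappa+\varepsilon$ for $n=k,2k,3k,\dots$. Its ratio $K_n$ is bounded over all $n$.*

Part 1 also covers matchers defined only on an infinite set of input lengths, however sparse. Padding with zeros to the next admissible length extends such a matcher to a sequential one.

*Proof of Part 1:* Let $\psi:(0,1]\to[0,\infty)$ be nondecreasing and zero on $(0,p]$. We first show that, for every $s\in\{0,1\}^m$,
$$\limsup_{n\to\infty}\mathbb E[\psi(Z_n);\,Z_n\le1\mid S^m=s]\le\int_1^{1/p}\psi(1/x)\,dG(x).\tag{6}$$

Put $\rho=(1+\varepsilon)|U(s)|2^{m-n}$. Given $S^m=s$, we have $Z_n=Q(f(S^n))/\rho$. The conditional expectation is therefore at most
$$\frac\rho{|U(s)|}\sum_c\psi(Q(c)/\rho),\tag{7}$$
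where $c$ runs over those codewords of the length-$n$ extensions of $s$ that satisfy $p\rho<Q(c)\le\rho$. Their intervals are disjoint, and each lies in a $\rho$-leaf. No leaf $[w]$ contains two of them, because a code interval inside $[w]$ that is longer than $p\rho$ has the form $[w1^j]$.

Fix $0<\eta<1$ and choose a finite union $A\subseteq U(s)$ of code intervals with $|U(s)\setminus A|\le\eta|U(s)|$. For large $n$, every $\rho$-leaf is inside $A$ or disjoint from it. Replace each codeword inside $A$ by its leaf, which does not decrease $\psi$. By Lemma 1, these codewords contribute at most $\int\psi(1/x)\,dG(x)+o(1)$ to (7). There are at most $\eta|U(s)|/(p\rho)$ other codewords, and they contribute at most $\eta\psi(1)/p$. Letting $\eta\to0$ proves (6).

For the divergence, take $\psi(z)=\max\{0,\ln(\kappa z)\}$. This is admissible because $\kappa<1/p$. The integral in (6) equals $\ln\kappa-R$, so
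$$\liminf_nD_n\overset{(a)}\ge\ln\kappa-\limsup_n\mathbb E[\ln(\kappa Z_n)]-\varepsilon\overset{(b)}\ge R-\sqrt{\kappa\delta_m}-\varepsilon,$$
where (a) is Lemma 4 and (b) uses (5) and (6). Let $m\to\infty$ and then $\varepsilon\to0$.

For the ratio, suppose that $K_n\le K<\kappa$ for infinitely many $n$. Choose $x\in(1,\kappa)$ and $\varepsilon>0$ with $(1+\varepsilon)K<x$. By Markov's inequality, the event $E=\{(1+\varepsilon)KW_m\le x\}$ has probability at least $\gamma=1-(1+\varepsilon)K/x>0$. On $E$ we have $Z_n\ge1/x$ along the subsequence.

The event $E$ depends only on $S^m$. Applying (6) to the indicator of $[1/x,1]$ gives
$$\Pr[E]\le\delta_m+G(x)\Pr[E].$$
Hence $\delta_m\ge\gamma(1-G(x))>0$ for every $m$, contrary to Lemma 4.

*Proof of Part 2:* Consider the word matcher and any set $A$ reached after the plain steps of a word. By Lemma 1, the ratios $r/Q(c)$ of the $M$ selected leaves have empirical distribution function $\min\{G(x),1\}+o(1)$ as $N\to\infty$, uniformly in $A$. The mean of their logarithms therefore tends to $R$. Their maximum tends to $\kappa$, because $G(x)>1$ for $x>\kappa$.

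The codeword of each continuation has an interval at least as long as its selected leaf. Averaging and maximizing over $A$ gives the bounds at word boundaries. At any length, the sets have at most $B2^N$ components, so (2) bounds $K_n$. ∎

### C. All input lengths

The word matcher controls the constants only at word boundaries. The next result holds at every large length. It also shows that the divergence of ADM itself is far from optimal for sparse targets.

**Proposition 2.** *Let the target be non-lattice.*

1. *For every source, some online matcher has $D_n\le\ln\ln(1/p)+1+\ln2$ for all large $n$.*
2. *For the uniform source, every sequential matcher has $\liminf_nD_n\ge\ln\ln(1/p)-1$.*
3. *For the uniform source, every matcher with $[f(s)]\subseteq I_{\rm src}(s)$ for all $s$, including ADM, has $\liminf_nD_n\ge\frac12\ln(1/p)-\frac52$.*

*Proof of Part 1:* Fix $t$ in the rotation routine. Its $J$ arcs have length $\lambda=|I|P(t)/J$. Their midpoints $Y_j$ are independent and uniform on the intervals $I_j$. With probability at least $1-JP(t)$ no arc wraps around. Each arc then contains the $\lambda/2$-leaf of its midpoint, so
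$$\Lambda(A(t))\le\ln(2J)+\min_jV_{\lambda/2}(Y_j).$$
Otherwise, (2) bounds the loss by $\ln(4J/p)$. By Lemma 1, as the length of $t$ grows, we have uniformly in $I$ and $t$
$$\mathbb E[\Lambda(A(t))]\le\ln(2J)+\int_0^b\Pr[V>v]^J\,dv+o(1)\le\ln(2J)+\frac b{J+1}+o(1).$$
The last step uses $\Pr[V>v]\le1-v/b$, which holds because the density of $V$ is nonincreasing.

Take $J=\max\{1,\lfloor b\rfloor\}$. Then $\ln(2J)+b/(J+1)<\ln(2b)+1$. This is immediate for $b\ge1$, and for $\ln2\le b<1$ it follows from $b/2<1+\ln b$. Lemma 3 completes the proof.

*Proof of Part 2:* If $qH\ge p$, then (1) and $H\ge pb$ give $R\ge\ln b-1$. Otherwise $b\le H/p<1/q\le2$, so $\ln b-1<0\le R$. Now apply Proposition 1.

*Proof of Part 3:* Put $r=2^{-n}$ and $\rho=r/p$. Let $[w]$ be a $\rho$-leaf of length $\rho e^{-v}$. A code interval inside $[w]$ that does not touch its upper end has length at most $pQ(w)=re^{-v}$. So every source interval inside $[w]$ that does not touch this end has loss at least $v$.

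These source intervals cover all of $[w]$ except for measure at most $2r$. The number of leaves is $(1+o(1))p/(rH)$, each has $v\le b$, and losses are nonnegative. Lemma 1 gives
$$\liminf_nD_n\ge\mathbb E[V]-\frac{2pb}H\ge\frac{pb^2}{2H}-2\ge\frac{b-5}2,$$
where we used $pb\le H\le p(b+1)$. ∎

For the uniform source, Parts 1 and 2 determine the infimum of $\limsup_nD_n$ over online matchers to within $2+\ln2$ nats. We do not determine its exact value.

### D. Binary data compression

For $p=1/2$, the quantity $D_n/\ln2$ is the expected codeword length minus the entropy of $S^n$, in bits. In this case we obtain the exact constant at all large input lengths.

**Proposition 3.** *Let $p=1/2$, and let $\alpha=\log_2(P(0)/P(1))$ be irrational. Every sequential matcher satisfies $\liminf_nD_n/\ln2\ge1/2$. For every $\varepsilon>0$, some online matcher satisfies $D_n/\ln2\le1/2+\varepsilon$ for all large $n$.*

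*Proof:* Write $\langle x\rangle$ for the fractional part of $x$. As in [5],
$$\mathbb E\big[\langle x+\log_2P(S^n)\rangle\big]\to\tfrac12\quad\text{uniformly in }x.\tag{8}$$
Indeed, the Fourier coefficient of this fractional part at any integer $h\ne0$ has modulus $|P(1)+P(0)e^{2\pi\mathrm ih\alpha}|^n$. This tends to zero and does not depend on $x$, so the Erdős–Turán inequality gives (8).

For the lower bound, put $X_n=\log_2((1+\varepsilon)W_mP(S^n))$. The number $-\log_2Z_n$ differs from $X_n$ by the codeword length, which is an integer. It is therefore at least $\langle X_n\rangle$ when $Z_n\le1$. In all cases it is at least $\langle X_n\rangle-\log_2(2Z_n)$. Lemma 4 and (8), applied conditionally on $S^m$, give
$$\liminf_nD_n\ge\tfrac12\ln2-\sqrt{2\delta_m}-\varepsilon .$$
Let $m\to\infty$ and then $\varepsilon\to0$.

For the upper bound, use the binary expansion routine. From depth $i_0$ on, $A(t)$ contains a code interval of length $2^{\lfloor\log_2\nu(t)\rfloor}$. By (4),
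$$\frac{\Lambda(A(t))}{\ln2}\le\big\langle\log_2((1-2\eta)\lambda P(t))\big\rangle-\log_2(1-2\eta).$$
By (8), we can choose $i_0$, independently of $I$ and $N$, so that the loss at each depth $i_0,\dots,N$ is at most $1/2+\eta-\log_2(1-2\eta)$ bits. Take $\eta$ small and apply Lemma 3. ∎

For the same sources, the Huffman redundancy tends to $3/2-\log_2e$ bits [5]. The asymptotic price of online operation is therefore exactly
$$\tfrac12-\left(\tfrac32-\log_2e\right)=\log_2e-1\approx0.4427\text{ bits}.$$

## V. Numerical Results

The table evaluates the closed forms for uniform input. Divergences are in bits.

| $p$ | Block optimum $R_0$ | Online constant $R$ | Divergence bound of [1] | Online ratio $\kappa$ | Ratio bound of [1] |
|---|---|---|---|---|---|
| 0.3 | 0.098 | 0.426 | 2.252 | 2.04 | 4.76 |
| 0.1 | 0.410 | 0.726 | 3.474 | 3.25 | 11.11 |
| 0.01 | 1.057 | 1.302 | 6.658 | 5.60 | 101.01 |
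| 0.001 | 1.542 | 1.723 | 9.967 | 7.91 | 1001.00 |

The first row is the example of [1]. With long input words, an online matcher lowers the divergence guarantee of ADM at word boundaries by a factor of more than five. On the other hand, the divergence of every sequential matcher is eventually more than four times that of the optimal block code. As $p\to0$, the optimal ratio $\kappa$ grows like $\ln(1/p)$, while the bound of [1] grows like $1/p$.

## Appendix A: Proof of Lemma 1

We use the renewal theorem for the overshoot [10, Ch. XI]. For a random walk with iid positive steps $\xi$ of finite mean, not supported on the multiples of any number, the overshoot above a level tending to infinity converges in distribution. The limit has density $\Pr[\xi>v]/\mathbb E[\xi]$.

For $A=[0,1)$, the variable $V_\rho(Y)$ is the overshoot on first reaching $\ln(1/\rho)$, with steps $a$ and $b$ of probabilities $q$ and $p$. Its limit is $V$. Since $V$ has no atoms, the distribution functions converge uniformly.

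For general $A$, put $\theta=\rho/|A|$ and $\sigma=|A|\sqrt\theta$. The $\sigma$-leaves inside $A$ cover all but a fraction $2B\sqrt\theta$ of it. Each such leaf $[w]$ is a scaled copy of $[0,1)$, in which the threshold becomes $\rho/Q(w)<\sqrt\theta/p$. This proves Part 1.

A leaf of length $\rho e^{-v}$ contributes exactly 1 to $\rho^{-1}\int e^{V_\rho(y)}dy$. Integrating over $\{y\in A:V_\rho(y)\le\ln x\}$ thus gives the count in Part 2, with an error of at most $2B$. Since $0\le V_\rho\le b$, Part 2 follows from Part 1.

## Appendix B: Proof of Lemma 2

Let $Y$ be uniform on $[0,1)$, and realize $S^n$ as the string with $Y\in A(S^n)$. Choose $j$ and $l$ with $P_{\max}^j\le p/8$ and $2^{-l}\le p/8$.

Condition on $S^i=t$, where $A(t)$ is an interval. It contains a code interval $[w]$ with $Q(w)>pP(t)/2$. The point $Y$ lies in the middle half of $[w]$ with probability greater than $p/4$.

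Except with probability at most $p/8$, one of the sets at times $i+j+1,\dots,i+j+ld$ is an interval. That interval contains $Y$ and is shorter than $Q(w)/4$. With probability at least $p/8$ it therefore lies inside $[w]$. The encoder has then released $w$, which determines every prefix of $t$.

Consequently, from any history, the input read so far becomes determined within $d+j+ld$ further steps with probability at least $p/16$. Repeating this trial gives a geometric tail for $T_n$, uniformly in $n$.

## Appendix C: Proof of Lemma 3

Take $N$ large, and put $B=cN$ and $L=\ln(2B/p)$. Let $m$ be the least integer with $BP_{\max}^m\le1/N$, and put $k=m+N$. Both $m$ and $L$ are $O(\ln N)$. Choose $h$ so large that
$$P_{\max}^h\le1/k,\qquad 4Nk^2L^2P_{\max}^h<\varepsilon^2.\tag{9}$$

Assign $s\in\{0,1\}^h$ to class $j\in\{0,\dots,k-1\}$ if the lower end of $I_{\rm src}(s)$ lies in $[j/k,(j+1)/k)$. Each class has probability at most $2/k$.

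An input of class $j$ begins with $h+j$ plain steps and continues in epochs of $k$ steps. An epoch starts with $m$ plain steps. If the resulting set is an interval, we apply a routine of depth $N$ to it. Otherwise we take $N$ more plain steps. All sets have at most $B$ components, so all losses lie in $[0,L]$. By (3) and Lemma 2, the matcher is online for every choice of the routines.

We fix these choices class by class and epoch by epoch. Given the earlier choices, draw independent routines for all strings $s$ of the class at which a routine starts in the current epoch. Let $\Lambda_i(s)$ be the loss at depth $i$ of the routine at $s$.

For $i_0\le i\le N$, the sum $\sum_sP(s)\Lambda_i(s)$ has mean at most $C$ times the class probability. Its variance is at most $L^2\sum_sP(s)^2\le L^2P_{\max}^h$. By Chebyshev's inequality, a union bound and (9), there is a choice for which none of these sums exceeds its mean by more than $\varepsilon/(2k)$. We fix such a choice.

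At any time $n>h+k$, the classes occupy distinct positions $1,\dots,k$ in their epochs. Those at positions below $m+i_0$ have total probability at most $2(m+i_0)/k$. Within each other class, the routine is skipped with probability at most $1/N$, by (3). Hence
$$D_n\le C+\frac\varepsilon2+L\left(\frac{2(m+i_0)}k+\frac1N\right).$$
The last term is $O((\ln N)^2/N)$, which is below $\varepsilon/2$ for large $N$.
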